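# The Limits of Convexity in Stochastic Fleet Composition with Vehicle Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Loxton, Lin, and Teo proved that the optimal expected cost of a vehicle fleet is a convex function of the maximum fleet size. Their model does not allow one vehicle type to substitute for another. In this paper, we determine how much substitution their result can withstand. Join two types whenever they can perform a common job. We show that convexity holds for all costs and demands on this graph if and only if each type has at most two neighbors. Otherwise, the optimal cost can remain constant over a range of fleet sizes and then fall again. Over any minor-closed class of graphs, the worst-case number of vehicles that must be added before a saving appears has one of five orders of growth in the number $m$ of types: exactly one, bounded, polynomial, exponential, or $m^{(1/2+o(1))m}$. When the demand scenarios are listed explicitly, the fleet composition problem is solvable in polynomial time in the first three cases, and is strongly NP-hard in the last two.

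**Keywords:** Fleet Composition, Substitution, Discrete Convexity, Graph Minors, Lower Bounds

## 1. Introduction

The vehicles in a mixed fleet often have overlapping capabilities. A delivery normally made by a van, for example, can also be made by a light truck. A company can use this overlap to avoid hiring vehicles, but its purchasing decisions for the different types then become linked. It is natural to ask whether the fleet still has diminishing returns to size. In particular, if permission to buy one more vehicle saves nothing, can permission to buy many more save anything?

Loxton, Lin, and Teo [13] answered this question for a stochastic model without substitution. They showed that the optimal expected cost is convex in the maximum fleet size [13, Theorem 4.1]. This justifies their use of golden section search within dynamic programming. It also gives a stopping rule: once the optimal cost is equal at two consecutive fleet sizes, it never falls again [13, Theorem 4.6]. Their problem is a separable convex allocation problem, for which algorithms of optimal order are known in the comparison model [9]. We therefore investigate how far the scope of their results can be improved.

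Models with substitution include the long chain of Jordan and Graves [11] and the newsvendor networks of Van Mieghem and Rudi [15]. When capacities are continuous, convexity follows from linear programming. Integer capacities are more difficult. Epstein and Ma [6] consider integer inventory placement with the same assignment stage as ours. They show that the continuous relaxation can be fractional, and obtain a tight rounding guarantee of $1-(1-1/d)^d$ for the reward when each demand class has at most $d$ suppliers. This parameter does not separate the cases that we study, since all of them already occur with $d=2$.

In this paper, we describe substitution by a graph $G$ on the vehicle types. We define the *look-ahead* $L(G)$ as the number of consecutive unproductive increases in the fleet size after which it is always safe to stop. Thus, the stopping rule in [13] says that $L(G)=1$ when $G$ has no edges. We obtain the following results.

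- Convexity and the stopping rule hold for every instance on $G$ if and only if $G$ has maximum degree at most two (Theorem 4.3).
- On a minor-closed class, the look-ahead has one of five orders of growth, determined by three families of trees (Theorem 4.5). On a star with $m$ vertices, it is $m^{(1/2+o(1))m}$.
- For minor-closed classes and explicitly listed scenarios, the boundary between polynomial and exponential look-ahead is also the boundary between polynomial solvability and NP-hardness (Theorem 5.1).

To our knowledge, these classifications are new. The lower bounds need only deterministic demands and identical costs for all types.

Our proofs draw on several earlier ideas. The indecomposable vectors in Section 3 form a Graver basis [8], and their use follows the optimality criterion of Murota, Saito, and Weismantel [14]. Rounding partial sums around a cycle is due to Bartholdi, Orlin, and Ratliff [2]. The bound for stars rests on a matrix theorem of Alon and Vũ [1]. The hyperplanes that govern our cost function are translates of those studied by Cuntz and Kühne [5], who classified their algebraic properties. Briański et al. [3] characterized the matrices whose Graver basis has bounded $\ell_1$-norm. The look-ahead instead measures the sum of the coordinates, which can stay bounded when the norm does not.

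## 2. Problem Formulation

Let $V=\{1,\dots,m\}$ be the set of vehicle types, and let $A$ be a finite set of job classes. A job of class $a$ can be performed by any type in a non-empty set $I_a\subseteq V$. Each vehicle performs at most one job per period. The demand in period $j\in\{1,\dots,n\}$ is a random vector $q_j$ of non-negative integers indexed by $A$. We assume that $q_j$ has finite support, but its components may be dependent. Table 1 lists the remaining parameters.

| Parameter | Meaning |
|---|---|
| $\alpha_i>0$ | Per-period cost of owning a vehicle of type $i$ |
| $\beta_{ia}\ge 0$ | Cost of performing a job of class $a$ with an owned vehicle of type $i\in I_a$ |
| $\gamma_a>\max_{i\in I_a}\beta_{ia}$ | Cost of hiring a vehicle for a job of class $a$ |
| $p_{\max}$ | Upper limit on the number of owned vehicles |

Table 1: Cost and capacity parameters.

Suppose that the company owns $p_i$ vehicles of type $i$ and observes the demand $q$. Its operating cost for the period is

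$$
\begin{aligned}
Q(p,q)=\min_{y,w,h\ge0}\quad&\sum_{a\in A}\sum_{i\in I_a}\beta_{ia}y_{ia}+\sum_{a\in A}\gamma_ah_a\\
\text{subject to}\quad&\sum_{a:\,i\in I_a}y_{ia}+w_i=p_i,\qquad i\in V,\\
&\sum_{i\in I_a}y_{ia}+h_a=q_a,\qquad a\in A.
\end{aligned}\tag{1}
$$

Here, $y$, $w$, and $h$ count the assigned, idle, and hired vehicles. This transportation problem has an integer optimal solution whenever $p$ is integer. We also use it to define $Q$ for real $p\ge0$. The expected cost of the fleet is

$$C(p)=n\sum_{i\in V}\alpha_ip_i+\sum_{j=1}^nE\{Q(p,q_j)\}.$$

For a vector $x$ and a set $S$, write $x(S)=\sum_{i\in S}x_i$. For each integer $\xi\ge0$, let

$$g(\xi)=\min\{C(p):\ p\in\mathbb Z^m,\ p\ge0,\ p(V)\le\xi\}.\tag{2}$$

The *fleet composition problem* is Problem (2) with $\xi=p_{\max}$. The model in [13] is the case $A=V$ and $I_a=\{a\}$. The function $g$ is non-increasing, and it is eventually constant because each $\alpha_i$ is positive.

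Let $G$ be a graph with vertex set $V$. An instance is *on* $G$ if any two types in a common set $I_a$ are adjacent in $G$. The *look-ahead* $L(G)$ is the least positive integer $L$ such that, for every instance on $G$ and every $\xi\ge 0$,

$$g(\xi+L)=g(\xi)\quad\Longrightarrow\quad g(\xi')=g(\xi)\ \text{ for all }\xi'\ge\xi.$$

We will see that such an integer always exists.

We call an instance *simple* if its demands are deterministic, each $I_a$ has at most two elements, the $\alpha_i$ are equal, and $\beta_{ia}=0$ and $\gamma_a=1$ throughout.

A *minor* of $G$ is obtained by deleting vertices and by deleting or contracting edges. A class of graphs is *minor-closed* if it contains all minors of its members. The *star* $K_{1,t}$ has a center joined to $t$ leaves. The *spider* $T(t_1,t_2,t_3)$ has a center joined to one end of each of three disjoint paths, called legs, with $t_1$, $t_2$, and $t_3$ vertices.

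## 3. Preliminary Results

In this section, we express $L(G)$ in terms of $G$ alone. Let $\mathcal S$ be the family of non-empty sets that induce connected subgraphs of $G$. A *wall* is a hyperplane $x(S)=k$ with $S\in\mathcal S$ and $k\in\mathbb Z$. The walls divide the positive orthant into open convex regions, which we call *chambers*.

**Lemma 3.1.** *For any instance on $G$, the function $C$ is convex and continuous on $[0,\infty)^m$, and affine on each chamber.*

*Proof.* It suffices to consider $Q(\cdot,q)$ for a fixed integer vector $q$. By duality, this function is the maximum of finitely many affine functions. Hence, it is convex and continuous.

Form a network on $V\cup A\cup\{o\}$ with edges $ia$, $io$, and $ao$ for the variables $y_{ia}$, $w_i$, and $h_a$. The bases of (1) are the spanning trees of this network. Deleting an edge from such a tree separates a node set $W$ from $o$. Add the equations of the types in $W$ and subtract those of the classes in $W$. This shows that the basic variable on the deleted edge equals

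$$\pm\{p(W\cap V)-q(W\cap A)\}.$$

The subtree on $W$ connects its types through common job classes, so $W\cap V$ is empty or belongs to $\mathcal S$. Thus, every basic variable has constant sign on each chamber. Since dual feasibility does not depend on $p$, a basis that is optimal at one point of a chamber is optimal throughout it. ∎

We call $u,v\in\mathbb R^m$ *compatible* if $u(S)v(S)\ge0$ for every $S\in\mathcal S$.

**Lemma 3.2.** *Let $u$ and $v$ be compatible, and suppose that $p\ge0$ and $p+u+v\ge0$. Then $p+u\ge0$, $p+v\ge0$, and*

$$C(p+u)+C(p+v)\le C(p)+C(p+u+v).\tag{3}$$

*Proof.* Since singletons belong to $\mathcal S$, the points $p+su+tv$ with $s,t\in[0,1]$ lie coordinatewise between $p$ and $p+u+v$. Hence, they are non-negative.

By continuity, we may add a small generic positive vector to $p$. We may therefore assume that $p$ and $p+v$ lie on no wall. We may also assume that, for any two distinct walls, at most one pair $(s,t)$ places $p+su+tv$ on both. Indeed, parallel walls are disjoint. For non-parallel walls, the two linear equations in $(s,t)$ either have rank two or are inconsistent for almost every $p$.

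It follows that, for all but finitely many $s\in[0,1]$, the segment from $p+su$ to $p+su+v$ has its ends in chambers and crosses one wall at a time. At a crossing of the wall $x(S)=k$, we have $v(S)\ne0$. By continuity, the gradient of $C$ changes there by $c$ times the incidence vector of $S$, for some real $c$. Convexity gives $c\,v(S)\ge0$, and compatibility then gives $c\,u(S)\ge0$. Summing over the crossings, we obtain

$$\nabla C(p+su+v)\cdot u\ \ge\ \nabla C(p+su)\cdot u.$$

Integrating over $s\in[0,1]$ yields (3). ∎

A non-zero integer vector is *indecomposable* if it is not the sum of two non-zero compatible integer vectors. The $\ell_1$-norm is additive on compatible vectors, so repeated splitting terminates. Hence, every $z\in\mathbb Z^m$ has a representation

$$z=d_1+\dots+d_N,\qquad d_k\text{ indecomposable},\qquad d_k(S)\text{ between }0\text{ and }z(S)\text{ for all }S\in\mathcal S.\tag{4}$$

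Define

$$\Lambda(G)=\max\{d(V):\ d\text{ is indecomposable}\}.$$

Unit vectors are indecomposable, so $\Lambda(G)\ge1$. If $d$ is indecomposable, then so is $-d$, and $d$ is supported on one component of $G$. Thus, $\Lambda(G)$ is the maximum of its values on the components.

For a connected graph, let $\Delta(G)$ be the largest absolute determinant of an $m\times m$ matrix whose rows are incidence vectors of sets in $\mathcal S$. For a general graph, let $\Delta=\Delta(G)$ be the maximum over the components. The next lemma uses the cone argument of Cook et al. [4].

**Lemma 3.3.** *Let $\mathcal F$ be $\mathcal S$ or $\mathcal S\cup\{V\}$. Every $z\in\mathbb R^m$ is a sum of at most $m$ terms $\lambda_kc_k$, where $\lambda_k\ge0$, $c_k$ is a non-zero integer vector, and $c_k(S)$ is zero or has the sign of $z(S)$ for each $S\in\mathcal F$. The vectors can be chosen so that:*

*(i) if $\mathcal F=\mathcal S$, then $|c_k(S)|\le\Delta$ for all $S\in\mathcal S\cup\{V\}$;*

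*(ii) if $\mathcal F=\mathcal S\cup\{V\}$, then $\|c_k\|_\infty\le2\Delta^2$.*

*Furthermore, $\Lambda(G)\le m\Delta$.*

*Proof.* The sign conditions define a pointed polyhedral cone containing $z$. By Carathéodory's theorem, $z$ is generated by at most $m$ extreme rays. Each ray spans a line that is the solution space of some equations $x(S)=0$ with $S\in\mathcal F$. It remains to find a small integer vector on each line.

In case (i), the equations separate over the components of $G$, so the line is supported on one component. Cramer's rule gives a non-zero integer vector $c$ on the line such that each $c(S)$ is a determinant of the kind defining $\Delta$. This applies to every connected subset $S$ of the component, including the whole component.

In case (ii), omit the equation $x(V)=0$ if it is present. If the remaining equations define a line, then case (i) applies. Otherwise, they define a plane. Choose two coordinates that are independent on this plane, and set each to zero in turn. This gives a basis $c,c'$ of the plane satisfying the bounds in (i). The required line contains the non-zero vector $c'(V)c-c(V)c'$, whose entries are at most $2\Delta^2$ in absolute value.

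Finally, apply (i) to an indecomposable vector $d$. If some $\lambda_k\ge1$, then $c_k$ and $d-c_k$ are compatible, so $d=c_k$. Otherwise, every $\lambda_k<1$. In either case, $d(V)\le m\Delta$. ∎

We now show that any bounded system of constraints on connected sets can be encoded in a fleet composition problem.

**Lemma 3.4.** *Consider a list of constraints $b_S^-\le x(S)\le b_S^+$ with $S\in\mathcal S$, including one for each singleton. Suppose that $b_S^-\le b_S^+$ are integers in $[-R,R]$, where $R$ is a positive integer. Let $\Omega$ be the set of integer solutions, let $M=3Rm^2$, and let $0\le\epsilon<1$. Then there is a simple instance on $G$ and a constant $K$ such that*

$$C(M\mathbf 1+x)=K+\Phi(x)-\epsilon\,x(V)\tag{5}$$

*for all integer $x\ge-M\mathbf 1$, where $\Phi=0$ on $\Omega$ and $\Phi\ge1$ elsewhere. For rational $\epsilon$, the instance and $K$ can be computed in polynomial time.*

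*Proof.* Repeat singleton constraints until every type belongs to the same number $\nu$ of sets in the list. For each constraint, create two periods, one for $b=b_S^-$ and one for $b=b_S^+$. The period for $b$ has $M|S|+b$ jobs. If $S$ is a singleton, then only its type can perform these jobs. Otherwise, divide the jobs as evenly as possible among the edges of a spanning tree of the subgraph induced by $S$. A job on an edge can be performed by either end of that edge.

Let $H_{S,b}$ be the number of vehicles hired in this period when $p=M\mathbf 1+x$. The deficiency form of Hall's theorem gives

$$H_{S,b}=\max_{W\subseteq S}\{q[W]-p(W)\},$$

where $q[W]$ counts the jobs that only types in $W$ can perform. Taking $W=\emptyset$ and $W=S$, we obtain

$$H_{S,b}\ge\max(b-x(S),0).\tag{6}$$

Suppose that $\|x\|_\infty\le R$, and let $0<|W|<|S|$. At most $|W|-1$ tree edges lie within $W$. Therefore,

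$$
\begin{aligned}
q[W]-p(W)&\le(|W|-1)\Big(\frac{M|S|}{|S|-1}+R+1\Big)-|W|(M-R)\\
&\le-M\,\frac{|S|-|W|}{|S|-1}+m(2R+1)\ \le\ 0.
\end{aligned}
$$

Thus, (6) is an equality whenever $\|x\|_\infty\le R$, and in particular on $\Omega$.

Set $\alpha_i=(\nu-\epsilon)/n$. Then (5) holds with

$$\Phi(x)=\sum_S\big\{H_{S,b_S^-}+H_{S,b_S^+}+x(S)-b_S^+\big\},\qquad K=\sum_S(M|S|+b_S^+)-\epsilon mM,$$

where the sums run over the list. By (6), each term of $\Phi$ is at least the distance from $x(S)$ to $[b_S^-,b_S^+]$, with equality on $\Omega$. These distances are integers, so the result follows. ∎

Call an integer $\xi\ge0$ a *contact point* if $g$ equals its lower convex envelope at $\xi$. Zero and all sufficiently large integers are contact points. The function $g$ is convex exactly when every non-negative integer is a contact point.

**Theorem 3.1.** *For every graph $G$, we have $L(G)=\Lambda(G)$, and this look-ahead is needed by a simple instance. Furthermore, in every instance on $G$, consecutive contact points differ by at most $L(G)$.*

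*Proof.* Write $\Lambda=\Lambda(G)$. Consecutive contact points $\xi_1<\xi_2$ both minimize $g(\xi)+\lambda\xi$ for some $\lambda\ge0$. If $\lambda=0$, then $g$ is constant from $\xi_1$ onwards, and $\xi_2=\xi_1+1$.

If $\lambda>0$, then the minimizers of $g(\xi)+\lambda\xi$ are exactly the sizes of the integer fleets that minimize $C(p)+\lambda p(V)$. Choose such fleets $p$ and $p'$ of sizes $\xi_1$ and $\xi_2$, and apply (4) to $p'-p$. Each partial sum $u=d_1+\dots+d_k$ is compatible with $p'-p-u$. By Lemma 3.2, the fleet $p+u$ is also a minimizer, so its size is a contact point. These sizes pass from $\xi_1$ to $\xi_2$ in steps of at most $\Lambda$, and none lies strictly between $\xi_1$ and $\xi_2$. Hence, $\xi_2-\xi_1\le\Lambda$.

Now suppose that $g(\xi)=g(\xi+\Lambda)>g(\xi')$ for some $\xi'>\xi+\Lambda$. At each of $\xi+1,\dots,\xi+\Lambda$, the function $g$ lies strictly above its chord from $\xi$ to $\xi'$. None of these integers is a contact point, contrary to the bound just proved. Thus, $L(G)\le\Lambda$.

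For the reverse inequality, choose an indecomposable vector $d$ with $d(V)=\Lambda$. Require $x(S)$ to lie between $0$ and $d(S)$ for every $S\in\mathcal S$. This says that $x$ and $d-x$ are compatible, so $\Omega=\{0,d\}$. Apply Lemma 3.4 with $\epsilon=1/(\Lambda+1)$. Every fleet with $x\ne0$ and $x(V)<\Lambda$ costs more than $K$. Hence,

$$g(mM)=\dots=g(mM+\Lambda-1)=K>K-\epsilon\Lambda\ge g(mM+\Lambda).$$

This shows that $L(G)\ge\Lambda$. ∎

**Corollary 3.1.** *(i) If $H$ is a minor of $G$, then $L(H)\le L(G)$.*

*(ii) Suppose that a system of equations $x(S)=0$ with $S\in\mathcal S$ has a non-zero integer solution, and that every such solution satisfies $|x(V)|\ge N$. Then $L(G)\ge N$.*

*Proof.* (i) Represent the vertices of $H$ by disjoint connected sets in $G$, and choose one vertex from each set. Place an indecomposable vector of $H$ on the chosen vertices, with zeros elsewhere. In any compatible splitting in $G$, both parts vanish outside the chosen vertices. Each connected set of $H$ corresponds to a connected union in $G$, so the splitting is also compatible in $H$. Hence, one part is zero.

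(ii) The indecomposable terms in the representation (4) of a solution are themselves solutions. ∎

## 4. Bounding the Look-Ahead

We begin with two lower bounds, and then show that they account for every order of growth.

For a vector $x$ on a spider, let $X_i$ be its sum over the center and the first $i$ vertices of the first leg. Let $Y_j$ and $Z_k$ be its sums over the first $j$ and $k$ vertices of the other two legs, so that $Y_0=Z_0=0$. Apart from these two zeros, the sums can be assigned arbitrary integer values, and they determine $x$. Each expression $X_i+Y_j+Z_k$ equals $x(S)$ for some $S\in\mathcal S$.

**Theorem 4.1.** *For all positive integers $r$ and $s$,*

$$L(T(rs,rs,s))\ge(r+1)^s.$$

*In particular, $L(T(t,t,1))\ge t+1$ and $L(T(t,t,t))\ge2^t$.*

*Proof.* Let $t=rs$, and consider the system

$$
\begin{aligned}
X_{i-1}+Y_i&=0,&&1\le i\le t,\\
X_{(k-1)r}+Z_k&=0,&&1\le k\le s,\\
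X_i+Y_i+Z_{\lceil i/r\rceil}&=0,&&1\le i<t,\\
X_t&=0.
\end{aligned}
$$

Eliminating $Y$ and $Z$ gives $X_i=X_{i-1}+X_{(k-1)r}$ for $1\le i<t$, where $k=\lceil i/r\rceil$. Thus, each integer $X_0$ determines exactly one solution, which is integer. It satisfies

$$X_{(k-1)r+j}=(j+1)(r+1)^{k-1}X_0,\qquad1\le k\le s,\quad0\le j<r.$$

Therefore,

$$x(V)=X_t+Y_t+Z_s=-X_{t-1}-X_{(s-1)r}=-(r+1)^sX_0.$$

The result follows from Corollary 3.1(ii). ∎

**Theorem 4.2.** *Every graph with $m$ vertices satisfies $L(G)\le m^{m/2+1}$. Furthermore,*

$$L(K_{1,m-1})=m^{(1/2+o(1))m}.$$

*Proof.* Hadamard's inequality gives $\Delta\le m^{m/2}$. The upper bound then follows from Lemma 3.3 and Theorem 3.1.

Let $\chi(r)$ be the largest absolute value of an entry in the inverse of an invertible $r\times r$ matrix of zeros and ones. Alon and Vũ [1] proved that $\chi(r)=r^{(1/2+o(1))r}$. Take $r=m-3$, and choose such a matrix $B$ with $|(B^{-1})_{kl}|=\chi(r)$. Denote the values on the leaves by $z_1,\dots,z_r,w,w'$. Require the value at the center to be zero, and impose

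$$Bz+we_l=0,\qquad w+w'+\sum_{i\ne k}z_i=0,$$

where $e_l$ is the $l$th unit vector. After adding the value at the center, each equation has the form $x(S)=0$ with $S\in\mathcal S$. The solutions form a rational line parameterized by $w$, on which $x(V)=z_k=-w(B^{-1})_{kl}$. Corollary 3.1(ii) gives $L(K_{1,m-1})\ge\chi(m-3)$. ∎

We can now identify the graphs to which Theorems 4.1 and 4.6 of [13] extend unchanged.

**Theorem 4.3.** *The following are equivalent: (a) $g$ is convex for every instance on $G$; (b) $L(G)=1$; (c) $G$ has maximum degree at most two.*

*Proof.* A convex non-increasing sequence is constant after any repeated value, so (a) implies (b). Theorem 3.1 gives the converse. If some vertex has three neighbors, then $T(1,1,1)$ is a minor of $G$, and hence $L(G)\ge2$.

It remains to show that $\Lambda(G)=1$ when $G$ is a path or cycle. Number the vertices in order, and let $d$ be an integer vector with $k=d(V)\ge2$. Define $D_i=d_1+\dots+d_i$, reading the subscripts of $d$ modulo $m$. Then $D_{i+m}=D_i+k$, so

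$$u_i=\lfloor D_i/k\rfloor-\lfloor D_{i-1}/k\rfloor$$

is periodic in $i$ and defines a vector with $u(V)=1$. Every connected set has the form $S=\{i+1,\dots,j\}$ modulo $m$. Both $\lfloor z/k\rfloor$ and $z-\lfloor z/k\rfloor$ are non-decreasing functions of the integer $z$. Thus, $u(S)=\lfloor D_j/k\rfloor-\lfloor D_i/k\rfloor$ lies between $0$ and $d(S)=D_j-D_i$. It follows that $u$ and $d-u$ are non-zero and compatible. ∎

The remaining upper bounds require a description of graphs without large star minors. Let $G$ be connected, and suppose that the set $B$ of vertices of degree at least three is non-empty. The components of $G-B$ are paths, which we call *threads*. Only the ends of a thread can have neighbors outside it.

**Lemma 4.1.** *If such a graph has no $K_{1,t}$ minor, then $|B|<t^3$ and there are fewer than $t^4$ threads.*

*Proof.* Every degree is less than $t$. Choose a maximal set $B'\subseteq B$ whose vertices are at pairwise distance at least three. The edges incident with $B'$ form disjoint stars, and hence extend to a spanning tree. This tree has at least $|B'|+2$ leaves. Contracting its other vertices gives a star minor, so $|B'|<t$. Every vertex of $B$ is within distance two of $B'$, and each ball of radius two has at most $t^2$ vertices. Thus, $|B|<t^3$. Every thread is adjacent to $B$, which gives the second bound. ∎

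We call a connected graph *$k$-circular* if there is a set $U$ of at most $k$ vertices, and a cyclic ordering of $V\setminus U$, such that $S\setminus U$ is an arc for every $S\in\mathcal S$. Here, the empty set and the whole of $V\setminus U$ count as arcs.

Number the vertices of $V\setminus U$ in order as $1,\dots,r$, and let $D_i=x_1+\dots+x_i$, with $D_0=0$. Replacing $x_1,\dots,x_r$ by $D_1,\dots,D_r$ is a unimodular change of coordinates. We call $D_r$ (if $r>0$) and the $x_i$ with $i\in U$ the *special coordinates*. If $r=0$, then all coordinates are special. Otherwise, each $S\in\mathcal S$ satisfies

$$x(S)=D_j-D_i+(\text{a sum of distinct special coordinates})\tag{7}$$

for some $i,j\in\{0,\dots,r-1\}$.

**Lemma 4.2.** *Let $t\ge3$ and $k=3t^5$. If a connected graph $G$ has neither $K_{1,t}$ nor $T(t,t,t)$ as a minor, then $G$ is $k$-circular and $\Delta(G)\le m^{k+1}$. The set $U$ and the ordering can be found in polynomial time.*

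*Proof.* If $G$ is a path or cycle, then take $U=\emptyset$. Otherwise, call a thread *long* if it has at least $2t$ vertices, and let $U$ consist of the vertices outside the long threads. By Lemma 4.1, $|U|\le t^3+2t^5\le k$. Call the components of the subgraph induced by $U$ *clusters*, and call an edge between a cluster and a long thread a *link*. Each end of a long thread belongs to at most one link.

If a cluster has three links, then contract the cluster and retain the first $t$ thread vertices beyond each link. These three paths are disjoint, so we obtain a $T(t,t,t)$ minor. Hence, every cluster has at most two links, and contracting all clusters gives a path or cycle. Connected sets become arcs, and they remain arcs when the contracted clusters are removed from the cyclic ordering. Thus, $G$ is $k$-circular, and the construction takes polynomial time.

Now write a determinant defining $\Delta$ in the new coordinates. By (7), each row has at most one $+1$ and one $-1$ in the non-special columns, so these columns form a totally unimodular matrix. There are $\kappa\le k+1$ special columns, with entries in $\{0,1\}$. Laplace expansion along these columns bounds the determinant by $\binom m\kappa\kappa!\le m^{k+1}$. ∎

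**Theorem 4.4.** *Let $t\ge3$, and let $G$ be a graph with $m$ vertices and no $K_{1,t}$ minor.*

*(i) We have $L(G)\le m(2t^2)^m$.*

*(ii) If $G$ has no $T(t,t,t)$ minor, then $L(G)\le m^{3t^5+2}$.*

*(iii) If $G$ has no $T(t,t,1)$ minor, then $L(G)$ is bounded by a function of $t$ alone.*

*Proof.* By Theorems 3.1 and 4.3, we may assume that $G$ is connected and $B\ne\emptyset$.

(i) A connected set meets each thread in a subpath, possibly empty, or in the union of an initial and a final segment. Use partial sums as coordinates along each thread. The form $x(S)$ then has coefficients in $\{0,\pm1\}$, with at most three non-zero coefficients per thread. By Lemma 4.1, it has at most $t^3+3t^4\le4t^4$ non-zero coefficients in total. Hadamard's inequality gives $\Delta\le(2t^2)^m$, and Lemma 3.3 applies.

(ii) This follows from Lemmas 3.3 and 4.2.

(iii) The graph has no $T(t,t,t)$ minor, so we can use the clusters from Lemma 4.2. Suppose that a cluster has two links, meeting it at $b,b'\in B$, where possibly $b=b'$. Let $P$ be a shortest path from $b$ to $b'$ within the cluster. If $P$ contained the whole cluster, then $b$ would have degree two. Hence, some other vertex of the cluster is adjacent to $P$. Contracting $P$ now gives a $T(t,t,1)$ minor, a contradiction.

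Thus, every cluster has at most one link, and so there is at most one long thread. If there is none, then $m\le3t^5$ and we are done. Otherwise, $G$ consists of a thread $1,\dots,r$ and sets $U_1$ and $U_2$, possibly empty, attached at $1$ and $r$, respectively. Call the following linear forms *anchors*:

$$-x(W)\quad(W\subseteq U_1),\qquad D_r+x(W)\quad(W\subseteq U_2).$$

The anchors depend only on the special coordinates. For each $S\in\mathcal S$, the form $x(S)$ is a difference of two forms chosen from the anchors and $D_1,\dots,D_{r-1}$.

Let $d$ be indecomposable, and let $z$ be its vector of special coordinates. Suppose that $z=z'+z''$, where $z'$ and $z''$ are non-zero integer vectors on which no difference of anchors takes opposite signs. For anchors $f,f'$ with $f(z)\ge f'(z)$, we then have

$$0\le f(z')-f'(z')\le f(z)-f'(z).$$

Hence, $f(z)\mapsto f(z')$ is well defined, and extends to a map $\sigma:\mathbb Z\to\mathbb Z$ whose successive increments are $0$ or $1$. Let $u$ have special coordinates $z'$, and set $D_i(u)=\sigma(D_i(d))$ for $1\le i<r$. Then $u(S)$ lies between $0$ and $d(S)$ for every $S\in\mathcal S$. Since $u\ne0$ and $u\ne d$, this contradicts indecomposability.

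Therefore, $z$ is zero or belongs to the Hilbert basis of a cone obtained by prescribing the signs of all anchor differences. These rational cones are pointed, because each special coordinate is an anchor difference. There are finitely many of them, and they depend only on $|U_1|$ and $|U_2|$, which are at most $3t^5$. Their Hilbert bases are finite by Gordan's lemma. Since $d(V)$ is the sum of the entries of $z$, it is bounded in terms of $t$. ∎

Combining these bounds gives our first main result.

**Theorem 4.5.** *Let $\mathcal G$ be a minor-closed class containing the one-vertex graph. Let $L_{\mathcal G}(m)$ be the largest look-ahead of a member with at most $m$ vertices, where $m\ge4$. Exactly one of the following cases applies, with implied constants depending only on $\mathcal G$.*

| Case | Condition on $\mathcal G$ | Look-ahead |
|---|---|---|
| 1 | Omits $K_{1,3}$ | $L_{\mathcal G}(m)=1$ |
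| 2 | Contains $K_{1,3}$; omits some star and some $T(t,t,1)$ | $2\le L_{\mathcal G}(m)=O(1)$ |
| 3 | Contains every $T(t,t,1)$; omits some star and some $T(t,t,t)$ | $\lfloor m/2\rfloor\le L_{\mathcal G}(m)\le m^{O(1)}$ |
| 4 | Contains every $T(t,t,t)$; omits some star | $2^{\lfloor(m-1)/3\rfloor}\le L_{\mathcal G}(m)\le2^{O(m)}$ |
| 5 | Contains every star | $L_{\mathcal G}(m)=m^{(1/2+o(1))m}$ |

*Proof.* The graph $K_{1,3}=T(1,1,1)$ is a minor of $T(t,t,1)$, which is a minor of $T(t,t,t)$. Hence, the cases are exclusive and exhaustive. A class that omits one member of any of the three families also omits all larger members, so we may use a common $t\ge3$. The upper bounds follow from Theorems 4.2–4.4, and the lower bounds follow from Theorems 4.1 and 4.2. ∎

## 5. Solving the Problem with Substitution

We now assume that each distribution is given as a list of demand vectors and their probabilities. All data are rational and encoded in binary. The continuous relaxation of Problem (2) is then a linear program of polynomial size.

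We use the theorem of Lenstra [12] that a mixed-integer linear program with a fixed number of integer variables can be solved in polynomial time. The first step combines this theorem with the rounding idea of [2].

**Lemma 5.1.** *Fix $k$. Given an instance on a $k$-circular graph, the set $U$ and cyclic ordering, and an integer $\tau\ge0$, a cheapest integer fleet of size exactly $\tau$ can be found in polynomial time.*

*Proof.* Minimize $C(p)$ subject to $p\ge0$ and $p(V)=\tau$, requiring only the special coordinates to be integer. Lenstra's algorithm gives an optimal solution $p$. For $\theta\in[0,1)$, define $p^\theta$ by retaining the special coordinates and replacing every other $D_i$ with $\lfloor D_i+\theta\rfloor$. By (7),

$$\lfloor p(S)\rfloor\le p^\theta(S)\le\lceil p(S)\rceil,\qquad S\in\mathcal S.$$

Thus, each $p^\theta$ is a non-negative integer fleet of size $\tau$, and so $C(p^\theta)\ge C(p)$.

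All these fleets lie in the closure of the chamber

$$\{z:\ \lfloor p(S)\rfloor<z(S)<\lfloor p(S)\rfloor+1\text{ for all }S\in\mathcal S\},$$

which is non-empty because it contains $p+\delta\mathbf 1$ for small $\delta>0$. The average of $p^\theta$ over $\theta$ is $p$. By Lemma 3.1, the average of $C(p^\theta)$ is therefore $C(p)$. Since $p^\theta=p^0$ for all sufficiently small $\theta$, it follows that $C(p^0)=C(p)$. ∎

To combine the components, we need to restrict the fleet sizes considered for each one. We use a proximity argument of the kind in [4, 10].

**Lemma 5.2.** *If $\hat p$ solves the continuous relaxation of Problem (2), then some integer optimal solution $p$ satisfies $\|p-\hat p\|_\infty\le2m\Delta^2$.*

*Proof.* Choose an integer optimal solution $p$ nearest to $\hat p$ in the $\ell_1$-norm, and apply Lemma 3.3(ii) to $\hat p-p$. Suppose that some $\lambda_k\ge1$. By the sign conditions, $c_k$ is compatible with $\hat p-p-c_k$, and both $p+c_k$ and $\hat p-c_k$ are feasible for the relaxation. Lemma 3.2 gives

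$$C(p+c_k)+C(\hat p-c_k)\le C(p)+C(\hat p).$$

Since $C(\hat p-c_k)\ge C(\hat p)$, the fleet $p+c_k$ is an integer optimal solution nearer to $\hat p$. This contradiction shows that every $\lambda_k<1$, and the bound follows. ∎

Suppose that $G$ has neither $K_{1,t}$ nor $T(t,t,t)$ as a minor. Let $k=3t^5$, and let $V_1,\dots,V_c$ be the components of $G$. Each $I_a$ lies in one component, so $C$ is a sum of costs for the separate components.

**Algorithm 5.1.** (Solves Problem (2) with $\xi=p_{\max}$.)

1. Compute an optimal solution $\hat p$ of the continuous relaxation.
2. For each $l=1,\dots,c$, let $J_l$ be the set of integers $\tau\ge0$ with $|\tau-\hat p(V_l)|\le2m^{2k+4}$.
3. For each $\tau\in J_l$, use Lemmas 4.2 and 5.1 to compute the least cost $f_l(\tau)$ of a fleet of size $\tau$ on $V_l$.
4. Minimize $\sum_lf_l(\tau_l)$ subject to $\tau_l\in J_l$ and $\sum_l\tau_l\le p_{\max}$, using dynamic programming on the partial sums $\tau_1+\dots+\tau_l$. Return the corresponding fleet.

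**Theorem 5.1.** *Fix a minor-closed class $\mathcal G$, and consider the fleet composition problem on graphs in $\mathcal G$ with explicitly listed scenarios. In Cases 1–3 of Theorem 4.5, the problem is solvable in polynomial time. In Cases 4 and 5, it is strongly NP-hard, even for simple instances.*

*Proof.* In Cases 1–3, Lemma 4.2 applies to every component for some fixed $t$. By Lemma 5.2, an optimal fleet has its component sizes in the sets $J_l$. Hence, Algorithm 5.1 is correct. Each $J_l$ is an interval of polynomial length, so the partial sums in Step 4 take polynomially many values. Every step therefore takes polynomial time.

For hardness, we use positive one-in-three satisfiability, which is NP-complete [7, Problem LO4]. Given a list of three-element subsets $\{i,j,l\}$ of $\{1,\dots,r\}$, this problem asks for $z\in\{0,1\}^r$ with $z_i+z_j+z_l=1$ for every listed triple.

In Case 5, use $K_{1,r}$. Constrain the center to equal zero and each leaf to lie in $[0,1]$. For each triple, require the sum over its leaves and the center to equal one.

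In Case 4, use $T(2r,2r,2r)$ with the coordinates from Section 4. Impose $X_0=0$ and, for $1\le i\le r$,

$$0\le X_i\le1,\qquad X_i+Z_i=Y_i+Z_i=X_i+Y_{r+i}=Y_{r+i}+Z_{r+i}=0.$$

After adding $X_0$ where necessary, these are constraints on connected sets. They force $X_i=Y_i=Z_{r+i}$. For each triple, impose $X_i+Y_j+Z_{r+l}=1$. Finally, bound the value at each non-central vertex between $-2$ and $2$. These bounds exclude no satisfying assignment, since on taking $X_{r+i}=0$ all partial sums lie in $\{-1,0,1\}$.

In both cases, the system has an integer solution exactly when the satisfiability instance does. Apply Lemma 3.4 with $R=2$ and $\epsilon=0$, and set $p_{\max}=m(M+2)$. The optimal cost is $K$ if a solution exists, and at least $K+1$ otherwise. All numerators and denominators in the instance are polynomially bounded. ∎

## 6. Examples and Discussion

### 6.1. A Small Example

By Theorem 4.3, convexity cannot fail with three or fewer types. Consider four types and three periods. In period $j$, there is one job, which can be performed by type $j$ or type 4. Let $\alpha_1=\alpha_2=\alpha_3=1$ and $\alpha_4=4$, with zero variable costs and a hiring cost of 8.

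One type-4 vehicle covers all three jobs at cost 12. Without type 4, a fleet of $k$ distinct vehicles costs $3k+8(3-k)$. Hence,

$$g(0)=24,\qquad g(1)=g(2)=12,\qquad g(3)=9.$$

A stopping rule with look-ahead one would miss the final saving.

Golden section search can also fail. Add a fifth type that shares no jobs with the others and has three jobs, all in the first period. Give it fixed cost 1, variable cost 0, and hiring cost 4. Its total cost is $12-p$ for $0\le p\le3$. With $p_{\max}=3$, the recurrence in [13] requires us to minimize $12-p+g(3-p)$. The values at $p=0,1,2,3$ are $21,23,22,33$. After linear interpolation, the first golden section comparison discards $[0,1.14]$, which contains the unique optimum. The search returns $p=2$, even though the values of $g$ supplied to it are exact.

### 6.2. Large Examples

The long plateaus in Theorems 4.1 and 4.2 occur in instances with short descriptions. Each proof defines a line using $m-1$ equations. Let $d$ generate the integer points on that line, with $d(V)>0$. Adding the constraints that each $x_i$ lies between $0$ and $d_i$ gives $\Omega=\{0,d\}$. Lemma 3.4, with $\epsilon=1/(d(V)+1)$, then produces the plateau using $O(m^2)$ periods and numbers with $O(m\log m)$ digits.

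These results concern exact optimization. The saving at the end of each such plateau is less than the cost of one hire, so the examples do not rule out good approximations. The classification is also a worst-case statement over all instances on a graph, and particular costs or job classes may behave better. Finally, we have not determined the exact polynomial degree in Case 3 or the exact exponential rate in Case 4 for a given class. Theorem 4.1 shows that the degree in Case 3 can be arbitrarily large.
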